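# Recovering an Entire Preferential Attachment Graph From Logarithmically Many Probed Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**—A linear diffusion runs over a network, and its output is recorded at some of the nodes. For Bollobás–Riordan graphs with Laplacian weights, it is known that the links among the probed nodes can be learned. We show that the same signals determine the *whole* network, including every latent node and every link between latent nodes. Let the graph have $N$ nodes, each arriving with $\eta$ edges, where $\eta$ is any sufficiently large constant. With high probability, $O(\log N)$ randomly placed probes identify the graph among all connected graphs. When a fixed fraction of the nodes is probed, the optimal number of samples for exact recovery is $N^{(2+o(1))\log\log N/\log\eta}$. The estimator locates the nodes as the unit vectors of an integer lattice computed from the covariances. Its analysis rests on a new spectral fact: all eigenspaces of the Laplacian have dimension $O(\log N)$, simultaneously over all fields.

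**Index Terms**—Graph learning, latent nodes, preferential attachment, identifiability, sample complexity, sparse random matrices.

## I. INTRODUCTION

When only part of a network can be monitored, the latent nodes are usually treated as a disturbance, and the goal is to learn the subgraph of the probed nodes in spite of them. This goal was achieved for diffusions over Erdős–Rényi graphs in [2], [3]. Cirillo, Matta, and Sayed [1] achieved it for Bollobás–Riordan graphs, whose hubs and dependent edges are closer to those of real networks, with slightly more than $N\log N$ samples. Chen, Wang, and Shen [4] gave an unbiased estimator of the probed subgraph for symmetric systems. These results do not describe the latent part, which may be almost all of the network. This work asks whether that part can be learned too, from how many probes, and from how many samples.

Existing guarantees for latent structure need special topologies or many probes. Latent trees and a few hidden leaders are treated in [5], [6], and graphical models of large girth in [7]. Sparse Erdős–Rényi graphs are recovered in [8], up to a minimal representation, from path delays among about $N^{11/12}$ nodes. The inverse spectral theorem of [9] requires a geometric condition under which the probes already distinguish all nodes by their distances.

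A related literature asks whether spectral data determine a random graph. Building on the arithmetic method of Wang and Xu [10], Xiang [11] proved that dense random graphs are determined by their generalized spectrum. For bounded average degree, spectral determination is conjectural, and the available results exclude only local modifications [12]. We know of no earlier theorem recovering a random graph of bounded average degree from a subpolynomial number of probes.

Our contributions are the following. First, we give an arithmetic condition under which the probed signals determine the entire graph (Theorem 1). Second, we bound the Laplacian multiplicities of Bollobás–Riordan graphs over every field (Theorem 2), and deduce that $O(\log N)$ random probes meet the condition (Theorem 3). Third, we bound the sample complexity (Theorem 4) and prove a matching converse when a fixed fraction of the nodes is probed (Theorem 5). Theorems 2–4 require $\eta$ to exceed an absolute constant.

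Several ingredients have precedents. The use of integer walk matrices comes from [10], and the reduction to the primes dividing one minor is used in [13]. Following the nullity while nodes are added goes back to [14]. Pinning coordinates of kernel vectors is central to the rank formulas of [15], [16], which concern one matrix and one field and have error $o(N)$. The propagation of nonzero entries through unique neighbors is the zero forcing principle [17].

**Notation.** The node set is $V=\{1,\dots,N\}$, $e_v$ is a coordinate vector, and $d_v$ is a degree. The principal submatrix of $M$ on $W$ is $M_W$. For $U\subseteq V$:

- $\mathcal N(U)$ is the set of nodes with a neighbor in $U$;
- $\partial U$ is the set of nodes outside $U$ with *exactly one* neighbor in $U$;
- $\operatorname{comp}(U)$ is the number of components of the subgraph induced by $U$.

"W.h.p." means with probability tending to one as $N\to\infty$. The letters $C,c$ denote positive constants that may change between occurrences and may depend on fixed parameters. We set $\epsilon_0=10^{-4}$.

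## II. LEARNING THE ENTIRE GRAPH UNDER PARTIAL OBSERVABILITY

### A. Diffusion Model

Let $\mathcal G$ be a simple graph with Laplacian $L$ and maximal degree $\Delta$. As in [1], the signals obey

$$y_i=Ay_{i-1}+x_i,\qquad A=\rho(I-\alpha L),\qquad \alpha=\frac{\lambda}{1+\Delta}, \tag{1}$$

with fixed $0<\rho<1$ and $0<\lambda\le1$. The inputs $x_i$ are independent standard Gaussian vectors, and the process is stationary given the graph. We observe $y_1,\dots,y_T$ on a set $S$ of $K$ nodes. Latent nodes carry no labels, so *exact recovery* means producing a graph isomorphic to $\mathcal G$ by a map that fixes every node of $S$.

The lag-$j$ covariance is $R_j=A^j(I-A^2)^{-1}$. Therefore

$$[A^j]_S=[R_j]_S-[R_{j+2}]_S, \tag{2}$$

whose case $j=1$ is the identity of [4]. Linear combinations of (2) give

$$M_k\triangleq[(I-A/\rho)^k]_S=\alpha^k[L^k]_S .$$

Since $[L]_{ss}=d_s$ and $[L^2]_{ss}=d_s^2+d_s$, any nonisolated probe $s$ reveals the scale:

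$$\frac1\alpha=\frac{[M_1]_{ss}}{[M_2]_{ss}-[M_1]_{ss}^2}. \tag{3}$$

### B. Lattice Estimator

Given a depth $\ell$ and the parameters $\rho,\lambda$, the estimator proceeds as follows.

1. Insert the sample covariances into (2). Estimate $\Delta$ from (3) and round it. Then estimate $[L^k]_S$ for $k<2\ell$ and round the entries to integers.
2. On the integer combinations of the symbols $(s,k)$, with $s\in S$ and $0\le k<\ell$, define two bilinear forms. Their values on $(s,k),(s',k')$ are $[L^{k+k'}]_{ss'}$ and $[L^{k+k'+1}]_{ss'}$. Quotient by the null vectors of the first form, obtaining a Euclidean lattice.
3. Create one node for each pair $\pm f$ of lattice vectors of length one, and give the label $s$ to $\pm(s,0)$. Join two nodes when the second form is nonzero on them.

If any step is undefined, the output is arbitrary.

### C. Identifiability

**Definition 1 (Generating Set):** The set $S$ *generates at depth $\ell$* if the vectors $L^ke_s$, with $s\in S$ and $0\le k<\ell$, span $\mathbb Z^N$ over the integers.

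Spanning $\mathbb R^N$ is ordinary observability, which determines $L$ up to a rotation of the latent coordinates. Spanning $\mathbb Z^N$ removes the rotation.

**Theorem 1 (Generation Implies Identifiability):** Let $\mathcal G$ be connected with $N\ge2$, and let $S$ generate at depth $\ell$.

i) Given the true matrices $[L^k]_S$, $k<2\ell$, steps 2 and 3 recover $\mathcal G$ exactly.

ii) Let $\mathcal G'$ be a connected graph of any finite size whose nodes include $S$. If system (1) on $\mathcal G'$, with any parameters $\rho',\lambda'$, has the same covariances on $S$ at all lags, then $\mathcal G'$ is isomorphic to $\mathcal G$ by a map fixing $S$.

*Proof:* See Appendix A. ∎

## III. BOLLOBÁS–RIORDAN MODEL

### A. Pairings

We use the following exact description of the model [18]. Pair $2\eta N$ ordered points uniformly at random, and call the pairs *chords*. Node 1 owns the points up to and including the $\eta$-th right endpoint, node 2 owns the subsequent points up to the $2\eta$-th right endpoint, and so on. A chord is an edge from its *tail*, the owner of its right endpoint, to its *head*, the owner of its left endpoint. Erasing loops and merging parallel edges gives the simple graph $\mathcal G$.

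We use two facts from [1, Lemmas 1 and 2]. The expected number of loops and redundant edges is $o(N)$. Moreover, $\Delta/\sqrt N$ converges in probability to a positive finite random variable, so that w.h.p.

$$N^{-1/2}/\log N\le\alpha\le N^{-1/2}\log N. \tag{4}$$

### B. Expansion

Call $U$ *dominating* if $|\mathcal N(U)|\ge(1-\epsilon_0)N$.

**Lemma 1 (Unique-Neighbor Expansion):** There are absolute constants $\eta_0,C$ such that, for fixed $\eta\ge\eta_0$ and $\varepsilon>0$, w.h.p. every nonempty $U\subseteq V$ satisfies the following.

i) $|\mathcal N(U)|\le C\eta N(|U|/N)^{1/3}$.

ii) Either $|\partial U|\ge|U|/\epsilon_0$, or $U$ is dominating.

iii) If $|U|\le\gamma_\varepsilon N$, where $\gamma_\varepsilon>0$ depends only on $\eta$ and $\varepsilon$, then
$$|\partial U|\ge(\eta-1-\varepsilon)|U|-19\operatorname{comp}(U).$$

*Proof:* See Appendix B. ∎

By i), dominating sets have at least $\delta N$ nodes, for some $\delta=\delta(\eta)>0$. By ii), every set of more than $\epsilon_0N$ nodes is dominating. Every component is dominating too, so $\mathcal G$ is connected.

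### C. Eigenvalue Multiplicities

A set fails to generate if some eigenvector vanishes on it, either over $\mathbb C$ or in positive characteristic. We therefore need to control all fields at once.

**Theorem 2 (Multiplicities Over All Fields):** For fixed $\eta\ge\eta_0$, w.h.p.
$$\dim_{\mathbb F}\ker(L-\theta I)\le C\log N$$
simultaneously for every field $\mathbb F$ and every $\theta\in\mathbb F$.

*Proof:* See Appendix C. ∎

The proof deletes nodes in random order. If an eigenspace is large, expansion and an exchange of edges among deleted nodes show that most deletions enlarge it. This cannot continue, because its dimension would exceed the number of remaining nodes.

## IV. IDENTIFIABILITY AND SAMPLE COMPLEXITY

In Theorems 3 and 4, $\eta\ge\eta_0$ is fixed, and $S$ is a uniformly random $K$-subset of $V$, independent of the graph and of the inputs.

**Theorem 3 (Logarithmically Many Probes Determine the Graph):** There is a constant $C=C(\eta)$ such that the following hold.

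i) If $K\ge C\log N$, then w.h.p. $S$ generates at depth $\lceil C(N/K+\log N)\rceil$. In particular, the probed signals identify $\mathcal G$ among all connected graphs.

ii) If $K\ge\xi N$ for a fixed $\xi>0$, then for every $\varepsilon>0$, w.h.p. $S$ generates at depth $\lceil(1+\varepsilon)\log_\eta\log N\rceil$.

*Proof:* See Appendix D. ∎

With $K$ of order $\log N$, the probed subgraph has no edges w.h.p. The signals at these mutually nonadjacent nodes nevertheless determine every edge of the network.

**Theorem 4 (Sample Complexity of the Lattice Estimator):** Run at the depths of Theorem 3, the lattice estimator achieves exact recovery w.h.p. in each of the following cases:

i) $K\ge C\log N$ and $T\ge N^{C(N/K+\log N)}$, for a sufficiently large $C$;

ii) $K\ge\xi N$ and $T\ge N^{(2+\varepsilon)\log_\eta\log N}$, for fixed $\xi,\varepsilon>0$.

*Proof:* See Appendix E. ∎

**Theorem 5 (Converse):** Fix $\eta\ge2$, $\xi<1$ and $\varepsilon\in(0,1)$. Let $S$ be any set of at most $\xi N$ nodes, chosen independently of the graph and of the inputs. If
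$$T\le N^{(2-\varepsilon)\log_\eta\log N},$$
then every estimator outputs a graph isomorphic to $\mathcal G$ with probability tending to zero.

*Proof:* See Appendix F. ∎

Thus, when $\eta\ge\eta_0$ and $K/N\to\xi\in(0,1)$, the optimal sample size with random probes is

$$T=N^{(2+o(1))\log\log N/\log\eta}, \tag{5}$$

whatever the value of $\xi$. The exponent has a simple meaning. Some edges lie about $\log_\eta\log N$ hops from every probe, and a signal must travel to such an edge and back. The largest hub forces all link weights to be of order $N^{-1/2}$, so each hop costs a factor of about $N$ in samples.

## V. CONCLUSION

For sufficiently large $\eta$, the latent part of a Bollobás–Riordan network is identifiable from logarithmically many probes. With a fixed fraction of probes, its recovery takes the quasi-polynomial number of samples in (5), as compared with the almost linear number that suffices for the probed subgraph.

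Several questions remain. Our $\eta_0$ is large and has not been optimized, so achievability is not established for small values such as $\eta=3$. We do not know whether a bounded number of probes suffices. For $K$ of order $\log N$, our sample bound is exponential in $N$ and has no matching converse. Finally, finding the unit vectors of a lattice is a finite computation, but we make no claim that it takes polynomial time.

## APPENDICES

Appendices A and B prove Theorem 1 and Lemma 1. Appendices C–F prove Theorems 2–5. Throughout, $N$ is large, and we use three standard inequalities.

- *Chernoff.* A sum of independent indicators with mean at most $x/e^2$ exceeds $x$ with probability at most $e^{-x}$. If each of $n$ trials succeeds with conditional probability at least $\pi$, then at most $n\pi/2$ succeed with probability at most $e^{-n\pi/8}$. Trials after a stopping time are counted as successes.
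- *Freedman* [19]. A martingale with increments bounded by $b$ and total conditional variance at most $\sigma^2$ deviates by $x$ with probability at most $2\exp(-x^2/(2\sigma^2+2bx/3))$.
- *Erdős* [20]. A sum of $n$ independent variables, each uniform on two distinct reals, takes any given value with probability $O(n^{-1/2})$.

## APPENDIX A: PROOF OF THEOREM 1

Since $L$ is symmetric, the map $(s,k)\mapsto L^ke_s$ identifies the lattice of step 2 with $\mathbb Z^N$, and the two forms with $\langle f,f'\rangle$ and $\langle f,Lf'\rangle$. The unit vectors of $\mathbb Z^N$ are the $\pm e_v$. For $u\ne v$, the product $\langle e_u,Le_v\rangle$ is nonzero exactly on edges. This proves i).

For ii), the numbers $[A^j]_{ss}$ given by (2) are the moments of a finitely supported measure. Its largest support point is $\rho$, because the constant vector is an eigenvector. Hence $\rho'=\rho$, and (3) gives $\alpha'=\alpha$. So $[L^k]_S=[L'^k]_S$ for all $k$.

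The map $L^ke_s\mapsto L'^ke_s$ therefore extends to a linear isometry $Q:\mathbb Z^N\to\mathbb Z^{N'}$ with $QL=L'Q$. It has the form $Qe_v=\pm e_{\pi(v)}$, where $\pi$ is injective and fixes $S$. Its image is $L'$-invariant, so $\pi(V)$ is a union of components of $\mathcal G'$, and $\pi$ is onto. Finally, $|L'_{\pi(u)\pi(v)}|=|L_{uv}|$. ∎

## APPENDIX B: PROOF OF LEMMA 1

In this appendix $C$ is independent of $\eta$. Write $u=|U|$ and $z=N/u$. Since $\binom Nu\le(ez)^u$, for every fixed $s>1$,

$$\sum_{U\ne\emptyset}(ez)^{-su}\to0. \tag{6}$$

*Step 1: Weights.* Realize the pairing by independent uniform points of $[0,1]$, as in [18]. The right endpoints are $\tau_i=(\Gamma_i/\Gamma_{\eta N+1})^{1/2}$, where $\Gamma_i$ is the $i$-th partial sum of independent unit exponentials. Given $\Gamma$, the left endpoints are independent and uniform on $[0,\tau_i]$. Put

$$\varphi_v=\tau_{\eta v}-\tau_{\eta(v-1)},\qquad g_v=\Gamma_{\eta v}-\Gamma_{\eta(v-1)},$$

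and write $\varphi(U)$, $g(U)$ for sums over $U$. The $g_v$ are independent Gamma$(\eta)$ variables.

Let $v_0=\lceil\log N\rceil$. W.h.p., $i/2\le\Gamma_i\le2i$ for all $i\ge\eta v_0$. This gives

$$\varphi_v\ge\frac{g_v}{5\eta\sqrt{N\max(v,v_0)}}\ \ \text{for all }v,\qquad \varphi_v\le\frac{2g_v}{\eta\sqrt{Nv}}\ \ \text{for }v>v_0. \tag{7}$$

It also gives, for a chord with tail $v>v_0$,

$$\mathbb P[\text{head}\in X\mid\Gamma]\le3\varphi(X)\sqrt{N/v}. \tag{8}$$

A chord with tail $v$ has a given head $x<v$ with conditional probability at least $\varphi_x$.

A Gamma$(k)$ variable is at most $x$ with probability at most $(ex/k)^k$, and at least $x$ with probability at most $2^ke^{-x/2}$. By (6), w.h.p. all $U$ satisfy

$$\frac{\eta u}{e(ez)^{2/\eta}}\le g(U)\le6\eta u\log(ez). \tag{9}$$

Let $\mathcal E$ be the event that these bounds on $\Gamma$ and $g$ hold. Unless stated otherwise, we condition on $\Gamma\in\mathcal E$. Splitting $U$ at node $Nz^{-2/3}$ yields

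$$\varphi(U)\le2z^{-1/3}+12z^{-2/3}\log(ez)\le Cz^{-1/3}. \tag{10}$$

By (8), the number of chords with head in $U$ has mean at most $\eta v_0+6\eta N\varphi(U)\le C\eta uz^{2/3}$. Only $\eta u$ chords have their tail in $U$. Chernoff's bound and (6) prove i).

*Step 2: A criterion.* Let
$$X_0=\{x>\epsilon_0N/10:\ \varphi_x\ge1/(20N)\}.$$
A node with $\varphi_x<1/(20N)$ has $g_x<\eta/4$. For large $\eta$, (9) allows fewer than $\epsilon_0N/10$ such nodes, so $|V\setminus X_0|\le\epsilon_0N/5$.

For $x\in X_0\setminus U$, let $\nu_x$ be the expected number of chords between $x$ and $U$, and put $\nu(U)=N\min_x\nu_x$. We claim that, for absolute constants $z_0,c_1$, w.h.p. every $U$ with $z\ge z_0$ satisfies

$$c_1\nu(U)\ge u\log(ez)\ \Longrightarrow\ U\text{ is dominating or }|\partial U|\ge c_1\nu(U). \tag{11}$$

By (8) and (10), we can choose $z_0\ge10/\epsilon_0$ so that each chord joins a given $x\in X_0\setminus U$ to $U$ with probability at most $1/2$. Let $X=\{x\in X_0\setminus U:\nu_x\le4/\epsilon_0\}$.

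Suppose $|X|\le\epsilon_0N/5$. If $U$ is not dominating, at least $\epsilon_0N/2$ nodes with $\nu_x>4/\epsilon_0$ have no chord to $U$. For a given such set this has probability at most $e^{-2N}$, and there are at most $4^N$ choices of the two sets.

Suppose instead that $|X|>\epsilon_0N/5$. Then $\Sigma=\sum_{x\in X}\nu_x\ge\epsilon_0\nu(U)/5$. Let $Z\le|\partial U|$ count the nodes of $X$ with exactly one chord to $U$. We have $\mathbb EZ\ge e^{-8/\epsilon_0}\Sigma$. Changing one head changes $Z$ by at most 2, and all outcomes in which that chord does not join $X$ to $U$ give the same $Z$. So the martingale exposing the heads has total conditional variance at most $4\Sigma$. For small $c_1$, Freedman's inequality gives
$$\mathbb P[Z<c_1\nu(U)]\le2e^{-2c_1\nu(U)}.$$
Now (6) proves (11).

*Step 3: Small sets.* Fix $\varepsilon\le1/200$. Let $z\ge\eta^{C_\varepsilon}$, where $C_\varepsilon$ is sufficiently large and depends only on $\varepsilon$.

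Suppose first that $\varphi(U)\ge z^{\varepsilon-1}$. By (7) and (9), the nodes of $U$ beyond $\epsilon_0N/10$ have weight at most $Cz^{-1}\log(ez)\le\varphi(U)/2$. Hence $\nu(U)\ge\eta uz^\varepsilon/2$. By i), $U$ is not dominating, and (11) gives $|\partial U|\ge\eta u$.

Call $U$ *light* if $\varphi(U)<z^{\varepsilon-1}$, and let $U'=U\cap(v_0,N]$. Expose all chords whose tails are outside $U'$, and then the remaining chords one at a time. Among the latter, let $a$ count those with head in $U$. Let $b$ count those whose head is outside $U$ and already joined to $U$. Stop counting if the set $X$ of nodes already joined to $U$ violates the bound in i), which w.h.p. happens for no $U$.

Until then, (10) gives $\varphi(X)\le C\eta^{1/3}z^{-1/9}$. For light $U$, (8) therefore implies

$$\mathbb E\big[z^{(1-4\varepsilon)a+b/10}\mid\Gamma\big]\le\Pi\triangleq\prod_{v\in U'}\big(1+z^{-2\varepsilon}\sqrt{N/v}\big)^{\eta}.$$

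We now average over $\Gamma$. On $\mathcal E$, lightness forces $\sum_{v\in U'}g_v\sqrt{N/v}\le5\eta uz^\varepsilon$. The Laplace transform of this sum at $z^{-2\varepsilon}$ is $1/\Pi$, so $\mathbb P[\mathcal E,\ U\text{ light}]\le e^u/\Pi$. Consequently,

$$\mathbb P\big[\mathcal E,\ U\text{ light},\ (1-4\varepsilon)a+b/10\ge(1+2\varepsilon)u\big]\le e^uz^{-(1+2\varepsilon)u}\le(ez)^{-(1+\varepsilon)u}.$$

By (6), w.h.p. every light $U$ in this range has $a+b/10\le(1+10\varepsilon)u$.

A chord with tail in $U'$ that is counted by neither $a$ nor $b$ creates a node with exactly one chord to $U$. A chord counted by $b$ destroys at most one such node. Thus $|\partial U|\ge\eta|U'|-a-2b$. Also, $a\ge u-\operatorname{comp}(U)-\eta|U\setminus U'|$. Writing $a+2b=20(a+b/10)-19a$, we obtain

$$|\partial U|\ge(\eta-1-200\varepsilon)u-19\operatorname{comp}(U)-20\eta|U\setminus U'|.$$

By (7) and (9), every node $v\le v_0$ has $\varphi_v\ge N^{-2/3}$. A light set containing such a node has $u\ge N^{0.3}$, so the last term is at most $\varepsilon u$. Rescaling $\varepsilon$ proves iii). The choice $\varepsilon=1/200$ gives $|\partial U|\ge(\eta-22)u$, which proves ii) for $z\ge\eta^C$.

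*Step 4: Remaining sets.* Let $z_0\le z\le\eta^C$ and $x\in X_0\setminus U$. If at least half of $U$ precedes $x$, then (7) and (9) give $\nu_x\ge\eta u/(30N)$ for large $\eta$. Otherwise, $\nu_x\ge\eta u\varphi_x/2\ge\eta u/(40N)$.

Hence $\nu(U)\ge\eta u/40$, and (11) proves ii) for large $\eta$. When $u=\lfloor N/z_0\rfloor$, we have $c_1\nu(U)>N$, so $U$ must be dominating. Every larger set contains such a set. ∎

## APPENDIX C: PROOF OF THEOREM 2

It suffices to treat *modes* $(\mathbb F,\theta)$ in which $\mathbb F$ is $\mathbb C$ or an algebraic closure $\overline{\mathbb F}_p$. For a mode and $W\subseteq V$, let $k(W)=\dim\ker(L_W-\theta I)$. Deleting one node changes $k$ by at most one.

Call a pairing *good* if it satisfies Lemma 1 i)–ii) and at most $\epsilon_0N/4$ nodes meet parallel chords. The pairing is good w.h.p.

The *pattern* of a pairing records which points are left endpoints. It determines the owner of every point. The *trace on $W$* consists of the pattern, the chords with both ends in $W$, and the degrees in $\mathcal G$ of the nodes of $W$. The trace determines $L_W$. A pairing is *admissible on $W$* if its trace equals that of some good pairing. Admissibility depends only on the trace and passes to subsets of $W$.

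**Lemma 2 (Deleting a Block of Nodes):** There are constants $n,C_0$, depending only on $\eta$, with the following property. Fix a mode and a set $W$ with $|W|\ge N/10$. Obtain $W'$ by deleting $n$ uniformly chosen nodes, independently of the pairing. Let $H$ be an indicator, determined by the pairing, that vanishes unless the pairing is admissible on $W$ and

$$k(W)>\epsilon_0(N-|W|)+C_0. \tag{12}$$

Let $H'\ge H$ be an indicator determined by $W'$ and the trace on $W'$. Then
$$\mathbb E[He^{k(W)/n}]\le0.6\,\mathbb E[H'e^{k(W')/n}].$$

*Proof:* Put $D=8\eta/\epsilon_0$. Let $J$ be a large constant, $n=100J$, and $C_0=JD+n+1/\epsilon_0$. Delete $w_1,\dots,w_n$ in order. Write $W^i=W\setminus\{w_1,\dots,w_i\}$ and $\mathcal K_i=\ker(L_{W^i}-\theta I)$. Step $i$ is *raising* if $\dim\mathcal K_i=\dim\mathcal K_{i-1}+1$. Define

$$\sigma_i(f)=\sum_{x\in W^i,\ x\sim w_i}f(x),\qquad f\in\mathcal K_i.$$

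If $\sigma_i\ne0$, step $i$ is raising. Indeed, for $f\in\mathcal K_i$ and $f'\in\mathcal K_{i-1}$, symmetry gives $f'(w_i)\sigma_i(f)=0$. Hence every such $f'$ vanishes at $w_i$, and restriction identifies $\mathcal K_{i-1}$ with $\ker\sigma_i$.

*Step 1: Switching.* Let $R$ consist of the nodes among $w_1,\dots,w_J$ that own at most $D$ points. Let $Y$ be the set of their neighbors in $W$, so that $|Y|\le JD$.

Fix $i>J$. Consider a chord joining $w_i$ to $x\in W^i$ and a chord joining $w\in R$ to $y\in W^i$. *Switching* them exchanges their endpoints in $W^i$. The switch is *allowed* if it preserves the pattern, neither chord has a parallel, $x\not\sim w$, and $y\not\sim w_i$. An allowed switch preserves $R$ and the trace on $W^i$. It replaces $\sigma_i(f)$ by $\sigma_i(f)-f(x)+f(y)$.

Let $B_i$ be the event that $w_i$ owns at most $D$ points and has a chord to some $x\in W^i$ such that:

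a) some $f\in\mathcal K_i$ vanishes on $Y\cap W^i$ but not at $x$;

b) this chord has at least $100D$ allowed switches.

We claim that, for fixed $w_1,\dots,w_n$ and every nonnegative function $\Psi$ of the trace on $W^i$,

$$\mathbb E[\Psi;\ B_i,\ \sigma_i=0]\le0.01\,\mathbb E[\Psi]. \tag{13}$$

For each pairing counted on the left, fix a chord witnessing $B_i$ and perform each of its allowed switches. We show that every resulting pairing arises at most $D$ times.

There are at most $D$ choices for its new chord at $w_i$. This choice determines $y$. It also determines the linear form $f\mapsto f(x)=f(y)-\sigma_i^{\rm new}(f)$ on $\mathcal K_i$. Suppose two different chords at $R$, ending at $x_1$ and $x_2$, could serve as the other new chord. Then $f(x_1)=f(x_2)$ for all $f\in\mathcal K_i$. But the second chord is present in the first preimage, where it places $x_2$ in $Y\cap W^i$. This contradicts a). Since the pairing is uniform and switches preserve $\Psi$, (13) follows.

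*Step 2: The event $B_i$ is likely.* Fix a pairing with $H=1$. We show that

$$\mathbb P[B_i]\ge0.98, \tag{14}$$

where only the deleted nodes are random. The event depends on the pairing only through its trace on $W$, so we may assume that the pairing is good.

Call a node *regular* if it owns at most $D$ points and meets no parallel chords. At most $\epsilon_0N/2$ nodes are not regular. Let $O$ and $O'$ be the $\lceil2\epsilon_0N\rceil$ oldest and youngest nodes of $W$. Both are dominating, so each contains at least $\epsilon_0N/2$ regular nodes with a neighbor in the other. For large $J$, the list $w_1,\dots,w_J$ includes $100D$ nodes of each kind with probability at least $0.995$. Applying Lemma 1 i) twice shows that, with probability $1-o(1)$, no two deleted nodes are within distance two.

Suppose these events hold, and $w_i$ is regular and outside $O\cup O'$. A chord from $w_i$ to a younger node of $W^i$ can be switched with a chord joining any regular node of $R\cap O$ to $O'$. The pattern is preserved because both left endpoints precede both right endpoints. For a chord to an older node, use $R\cap O'$ instead. So b) holds for every chord from $w_i$ to $W^i$.

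For a), condition on $w_1,\dots,w_{i-1}$. Start with the vectors of $\mathcal K_0$ that vanish on these nodes and on $Y$. The *support* of a subspace is the union of the supports of its vectors. Divide the support into *classes* of nodes whose evaluation forms are proportional. While some class has more than $\epsilon_0N$ nodes, restrict to the vectors vanishing on it. Each restriction costs one dimension, and there are at most $1/\epsilon_0$ of them.

Let $\mathcal K$ be the final space and $U$ its support. By (12),
$$|U|\ge\dim\mathcal K>\epsilon_0(N-|W|).$$
The eigenvector equation at a node of $W\cap\partial U$ would force all of $\mathcal K$ to vanish at its unique neighbor in $U$. Hence $\partial U\subseteq V\setminus W$. By Lemma 1 ii), $U$ is dominating.

At most $3\epsilon_0N$ nodes of $U$ have all their $U$-neighbors in their own class. Otherwise, grouping these nodes by class would give two sets, each larger than $\epsilon_0N$, with no edge between them. That is impossible, since such sets are dominating.

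So, apart from $4\epsilon_0N$ choices, $w_i$ has a neighbor $x\in U$ such that either $w_i\notin U$ or the two nodes lie in different classes. Some $f\in\mathcal K$ then has $f(w_i)=0\ne f(x)$, and its restriction to $W^i$ proves a). The total failure probability is at most $0.005+85\epsilon_0+o(1)<0.02$. This proves (14).

*Step 3: Drift.* Let $E$ and $E'$ be the two expectations in the lemma, and let $X$ count the nonraising steps. Then
$$X\le J+\sum_{i>J}\mathbb 1[B_i^c]+\sum_{i>J}\mathbb 1[B_i,\ \sigma_i=0].$$
We have $He^{k(W)/n}\le eH'e^{k(W')/n}$. Thus (13) and (14) give
$$\mathbb E[He^{k(W)/n}X/n]\le0.03E+0.01eE'.$$
Since $k(W')\ge k(W)+n-2X$, we also have $e^{k(W')/n}\ge e^{k(W)/n}(2-2X/n)$. Therefore $E'\ge1.94E-0.02eE'$, which implies $E\le0.6E'$. ∎

*Proof of Theorem 2:* Starting from $W_0=V$, delete random blocks of $n$ nodes to obtain $W_1,\dots,W_{t^*}$, where $t^*=\lfloor0.9N/n\rfloor$. Let $a_t$ indicate admissibility on $W_t$.

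Consider a family of modes and thresholds $\kappa_t\ge\epsilon_0nt+C_0$ such that:

- $\kappa_t$ is determined by $W_t$ and the trace on it, and $|\kappa_{t+1}-\kappa_t|\le n$;
- at most $N^4$ modes of the family have $k(W_t)>\kappa_t$;
- $\mathbb E[a_te^{\kappa_t/n}]\le Me^{t/8}$ for all $t$, where $M\ge1$.

Define
$$Z_t=\mathbb E\Big[a_t\sum_{\text{modes}}\mathbb 1[k(W_t)>\kappa_t]\,e^{k(W_t)/n}\Big].$$
Apply Lemma 2 to each mode, with $H=a_t\mathbb 1[k(W_t)>\kappa_t+2n]$ and $H'=a_{t+1}\mathbb 1[k(W_{t+1})>\kappa_{t+1}]$. Bounding the modes with $\kappa_t<k(W_t)\le\kappa_t+2n$ directly, we get
$$Z_t\le0.6Z_{t+1}+e^2N^4Me^{t/8}.$$
Moreover, $Z_{t^*}\le N^4e^{t^*/8}$, since $|W_{t^*}|\le nt^*/8$. Backward induction yields

$$Z_t\le25N^4Me^{t/8}. \tag{15}$$

First take the complex modes, with $\kappa_t=\epsilon_0nt+C_0$. There are at most $N$ eigenvalues, and $M$ is a constant.

Next take all modes of positive characteristic, with $\kappa_t=\max(\epsilon_0nt+C_0,m_t)$, where $m_t$ is the largest multiplicity of $L_{W_t}$ over $\mathbb C$. The complex case of (15) allows $M=O(N^4)$. It remains to count the modes above the threshold.

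The matrix $L_{W_t}$ is real symmetric. So there is a real matrix $P$ with $m_t$ columns for which $[P,L_{W_t}P,\dots,L_{W_t}^{N-1}P]$ has full row rank. Some maximal minor is thus a nonzero polynomial of degree at most $N$ in the entries of $P$. It is nonzero at some $P$ with entries in $\{0,\dots,N\}$. By Hadamard's inequality, its absolute value there is at most $(2N)^{N(N+1)}$, so it has at most $N^3$ prime divisors.

In any other characteristic, no eigenvector is orthogonal to all columns of $P$, so all multiplicities are at most $m_t$. Each exceptional prime contributes at most $N$ modes, as required.

Both families therefore have $Z_0=O(N^8)$. Since $a_0$ indicates that the pairing is good, Markov's inequality shows that w.h.p. every mode has $k(V)\le9n\log N$. ∎

## APPENDIX D: PROOF OF THEOREM 3

Fix a graph satisfying Lemma 1 and Theorem 2. For an algebraically closed field $\mathbb F$, define
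$$\mathcal Z_\ell(S)=\{f\in\mathbb F^N:\ (L^kf)(s)=0\text{ for all }s\in S,\ k<\ell\}.$$

**Lemma 3 (Growth of Supports):** Let $f\ne0$ and $U_j=\bigcup_{k\le j}\operatorname{supp}(L^kf)$. Then $|U_j|\ge\min(\delta N,2^j|U_0|)$. For every $\varepsilon\in(0,1)$, there is $c_\varepsilon>0$ such that

$$|U_j|\ge\min\big(\delta N,\ c_\varepsilon(\eta-2\varepsilon)^j|U_0|\big). \tag{16}$$

*Proof:* Let $w\in\partial U_j$ have the neighbor $v\in U_j$, and choose $k\le j$ with $(L^kf)(v)\ne0$. Then $(L^{k+1}f)(w)=-(L^kf)(v)\ne0$. Hence
$$U_j\cup\partial U_j\subseteq U_{j+1}\subseteq U_j\cup\mathcal N(U_j).$$
By Lemma 1 ii), the size at least doubles until it reaches $\delta N$.

The second inclusion gives $\operatorname{comp}(U_j)\le|U_0|$. After a bounded number of doublings, $19|U_0|\le\varepsilon|U_j|$. From then on, Lemma 1 iii) gives growth by a factor $\eta-2\varepsilon$ until the size exceeds $\gamma_\varepsilon N$. A bounded number of further doublings reaches $\delta N$. ∎

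We may couple $S$ to contain six independent batches of $n=\lfloor K/6\rfloor$ independent uniform nodes. It suffices to prove, for each fixed $\mathbb F$, that

$$\mathbb P[\mathcal Z_\ell(\text{union of three batches})\ne0]\le N^{-4}. \tag{17}$$

Indeed, apply (17) over $\mathbb C$ to the first three batches. Their vectors span a lattice of full rank. By the Cayley–Hamilton theorem and Hadamard's inequality, its index is at most $(2N)^{N^2}$, and so has at most $N^3$ prime divisors. Apply (17) to the last three batches over $\overline{\mathbb F}_p$, for each such prime. W.h.p. no prime divides the final index, so $S$ generates.

We now prove (17), denoting the batches by $S_1,S_2,S_3$.

*Step 1: The first batch detects all eigenvectors.* The support $U$ of an eigenvector has $\partial U=\emptyset$, and hence $|U|\ge\delta N$. Within a given eigenspace, consider the vectors vanishing at the probes drawn so far. While this space is nonzero, each draw lowers its dimension with probability at least $\delta$. By Theorem 2, for $n\ge C\log N$, all eigenspaces are exhausted except with probability $Ne^{-\delta n/8}\le N^{-5}$. Then no nonzero $L$-invariant subspace vanishes on $S_1$.

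*Step 2: The second batch forces short recurrences.* Fix a constant $0<\gamma\le\delta/2$. By Lemma 1 i), there is $\beta>0$ such that, with $D=2\eta/\beta$, every set $B$ of at most $\beta N$ nodes satisfies
$$|B^+|\le\gamma N/2,\qquad B^+\triangleq B\cup\mathcal N(B)\cup\{v:d_v>D\}.$$
Put $t=\lceil2N/(\beta n)\rceil$. Take integers $h\ge(D+2+1/\delta)t$ and $\ell\ge h+t$.

For an initial segment $S'$ of $S_2$, let $B$ be the set of nodes whose addition lowers $\dim\mathcal Z_h(S')$ by more than $t$. The total decrease is at most $N$. By Chernoff's bound, some initial segment has $|B|\le\beta N$, except with probability $e^{-\beta n/8}\le N^{-5}$. Fix that segment and its set $B$.

We claim that, for every $f\in\mathcal Z_\ell(S_2)$, there is a monic polynomial $q$ with

$$\deg q\le t/\delta,\qquad\Big|\bigcup_{k<h-\deg q}\operatorname{supp}\big(L^kq(L)f\big)\Big|\le\gamma N. \tag{18}$$

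The vectors $f,Lf,\dots,L^tf$ lie in $\mathcal Z_h(S')$. For $s\notin B$, the map $f'\mapsto((L^kf')(s))_{k<h}$ has rank at most $t$ on that space. So some nonzero polynomial $q_s$ of degree at most $t$ satisfies $(L^kq_s(L)f)(s)=0$ for all $k<h$.

Consider the formal series
$$F_s(x)=\sum_{k\ge0}(L^kf)(s)\,x^{-k-1}.$$
For any polynomial $q$, the coefficient of $x^{-k-1}$ in $qF_s$ is $(L^kq(L)f)(s)$. Hence, for $s\notin B$, we have $F_s=G_s+O(x^{-h-1})$, where $G_s$ is a rational function with denominator $q_s$.

The series satisfy $(xI-L)F=f$. For $w\notin B^+$, it follows that

$$(x-d_w)G_w+\sum_{v\sim w}G_v=f(w). \tag{19}$$

Indeed, the difference of the two sides is $O(x^{-h})$ and has a denominator of degree at most $(D+1)t<h$, so it is zero.

For $\theta\in\mathbb F$ and $a\ge1$, let $U_{\theta,a}$ be the set of $s\notin B$ at which $G_s$ has a pole of order at least $a$ at $\theta$. By (19), $\partial U_{\theta,a}\subseteq B^+$, since a single such pole cannot cancel.

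The property $\partial U\subseteq B^+$ is preserved by unions. By Lemma 1 ii), a set with this property is either *small*, with at most $\epsilon_0|B^+|$ nodes, or *large*, with at least $\delta N$ nodes. As $2\epsilon_0|B^+|<\delta N$, a union of two small sets is small. Thus the union $B'$ of all small sets $U_{\theta,a}$ is small.

Since $\sum_{\theta,a}|U_{\theta,a}|\le tN$, at most $t/\delta$ pairs $(\theta,a)$ give large sets. Let $q$ be the product of $x-\theta$ over those pairs. For $s\notin B\cup B'$, the function $qG_s$ is a polynomial, and therefore $(L^kq(L)f)(s)=0$ for $k<h-\deg q$. This proves (18).

*Step 3: Part i).* Take $\gamma=\delta/2$,
$$h=\lceil(D+2+1/\delta)t+\log_2N\rceil+1,\qquad \ell=h+t.$$
Then $\ell=O(N/K+\log N)$. Let $f\in\mathcal Z_\ell(S_1\cup S_2)$. The doubling bound of Lemma 3 is compatible with (18) only if $q(L)f=0$. The invariant subspace generated by $f$ is then spanned by the $L^kf$ with $k<\deg q$, so it vanishes on $S_1$. By Step 1, $f=0$.

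*Step 4: Part ii).* Now $n\ge\xi N/7$, so $t$ and $h$ can be taken bounded. Let $j$ be the least integer with $c_\varepsilon(\eta-2\varepsilon)^j\ge336\xi^{-1}\log N$, and set $\ell=j+1+h+t$.

Fix a set $U$ of size $1\le u\le\gamma N$. While drawing $S_3$, follow the space of vectors supported in $U$ that belong to $\mathcal Z_{j+1}$ of the nodes drawn so far. As long as it contains a vector with support exactly $U$, (16) shows that each draw lowers its dimension with probability at least
$$\pi_u=\min\big(\delta,\ 336\xi^{-1}u\log N/N\big).$$
At most $u$ decreases are possible, and $u\le n\pi_u/2$ for small $\gamma$. So the probability that $\mathcal Z_{j+1}(S_3)$ contains a nonzero vector supported on at most $\gamma N$ nodes is at most

$$\sum_{1\le u\le\gamma N}\binom Nu\big(e^{-\xi\delta N/56}+N^{-6u}\big)\le3N^{-5},$$

provided $\gamma$ is small in terms of $\xi$ and $\delta$.

Outside this event, let $f\in\mathcal Z_\ell(S_1\cup S_2\cup S_3)$. By (18), $q(L)f$ is supported on at most $\gamma N$ nodes and belongs to $\mathcal Z_{j+1}(S_3)$. Hence $q(L)f=0$, and $f=0$ as in Step 3. Finally,
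$$\ell=\frac{\log\log N}{\log(\eta-2\varepsilon)}+O(1),$$
and $\varepsilon$ is arbitrary. ∎

## APPENDIX E: PROOF OF THEOREM 4

Condition on the graph and on $S$. The entries of $R_j$ are at most $\rho^j/(1-\rho^2)$ in absolute value. By the Gaussian fourth-moment formula, each entry of an unbiased sample covariance at a lag $j\le T/2$ has variance at most $C/T$.

Put $\zeta=N^{-4}(\alpha\rho/2)^{2\ell}$, where $\ell\le N$. By Chebyshev's inequality, all entries at lags up to $2\ell+2$ are accurate to within $\zeta$, except with probability $CN^3/(T\zeta^2)$. This tends to zero if

$$T\ge N^{12}\big(2/(\alpha\rho)\big)^{4\ell}. \tag{20}$$

On this event, the entries of $M_k$ are estimated to within $2\zeta(2/\rho)^k$. The denominator of (3) is at least $\lambda^2/N^2$, and the ratio is at most $N/\lambda$. So the error in (3) is $O(1/N)$, and rounding gives $\Delta$ exactly. The errors in $[L^k]_S$, $k<2\ell$, are then at most $2N^{-4}$, and rounding gives these matrices exactly as well. Theorems 1 and 3 yield exact recovery.

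By (4), and since $\ell\to\infty$, the right side of (20) is $N^{(2+o(1))\ell}$ w.h.p. Substituting the depths of Theorem 3, with $\varepsilon/4$ in part ii), completes the proof. ∎

## APPENDIX F: PROOF OF THEOREM 5

Fix $S$. Let $v^*$ be a median of $V\setminus S$, and let $r=\lfloor(1-\varepsilon/4)\log_\eta\log N\rfloor$.

*Step 1: Classes of pairings.* A node is *deep* if all nodes within distance $r$ of it are latent and have degree at most $\eta+2$. A chord is *crossing* if its head is at most $v^*$ and its tail exceeds $v^*$. Let $\mathcal D$ consist of the crossing chords between deep nodes that share no node with another such chord.

Rematch the left and right endpoints of $\mathcal D$ arbitrarily. This preserves the pattern and neither creates nor destroys parallel chords, so all degrees are preserved. It also preserves the deep nodes: a path of length at most $r$ from a probe, or from a node of degree above $\eta+2$, cannot reach a modified chord. Hence it preserves the endpoints of $\mathcal D$. These rematchings partition the pairings into classes. Given the class, the matching on $\mathcal D$ is uniform.

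*Step 2: There are many deep chords.* For $q\in\{0,1\}$, build a directed tree as follows. Start with an arc $a\to b$. Add $q$ new nodes pointing to $a$ and $q$ new nodes pointing to $b$. Then add arcs to new nodes until every node within distance $r$ of $\{a,b\}$ has out-degree $\eta$. Call these nodes *inner*.

The degrees of $a$ and $b$ are $\eta+q$ and $\eta+q+1$. The tree has $n=O((\log N)^{1-\varepsilon/4})$ nodes. Order them so that all arcs point backward and the side of $b$ precedes the side of $a$.

Use the representation of Appendix B. Bounds (7) and (8) hold w.h.p. for every $\eta$. Call $v$ *usable* if it is latent, $v>(1-\xi)N/4$, and $\eta/2\le g_v\le2\eta$. W.h.p. there are at least $cN$ usable nodes on each side of $v^*$, and each has $1/(10N)\le\varphi_v\le C/N$. Condition on such a $\Gamma$. Assign to the tree nodes, in order, disjoint consecutive groups of at least $cN/n$ usable nodes, with only the arc $a\to b$ crossing $v^*$.

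A *copy* chooses one node from each group so that the chords leaving the inner nodes realize the arcs in a prescribed order, and no other chord has an inner head. In a copy, the chord $ab$ belongs to $\mathcal D$. The expected number of copies is at least
$$(cN/n)^n(10N)^{-(n-1)}(1-Cn/N)^{\eta N}=N^{1-o(1)}.$$
An inner node determines its copy, so changing one head changes the count by at most three. By Freedman's inequality, w.h.p. there are at least $Q=\lfloor N^{0.9}\rfloor$ copies for each $q$.

*Step 3: No isomorphism type is likely within a class.* By Step 2, w.h.p. two different degrees each occur at least $Q$ times among the tails of $\mathcal D$, and likewise among its heads. Fix a class with this property and with (4).

Form $\lfloor Q/4\rfloor$ disjoint pairs of tails of unequal degree, and reveal their heads in order. Each pair receives heads of unequal degree with conditional probability at least $Q/(2N)$. So the number of such pairs tends to infinity in probability.

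Condition on the unordered heads of each pair and on the rest of the matching. The assignments within pairs are independent and fair. For each pair with heads of unequal degree, the two assignments give different contributions to the isomorphism invariant $\sum_{\{u,v\}\in\mathcal G}d_ud_v$. By Erdős's inequality, every isomorphism type has probability $o(1)$ within the class, uniformly.

*Step 4: Members of a class are indistinguishable.* At frequency $\vartheta$, the spectral density of (1) is
$$\Phi=(I-2A\cos\vartheta+A^2)^{-1}=\psi(\alpha L)\succeq I/4.$$
Uniformly in $\vartheta$, the scalar function $\psi$ is bounded on $[0,2]$, and is analytic and bounded on a fixed disc around zero. Its Taylor polynomial $P$ of degree $r-1$ therefore satisfies $|\psi(x)-P(x)|\le(Cx)^r$ on $[0,2]$, which contains the spectrum of $\alpha L$.

Let $E$ consist of the nodes of $\mathcal D$ and their neighbors. This set is the same throughout the class. For $v\in E$, all nodes within distance $r-1$ are latent and have degree at most $\eta+2$. Thus $P(\alpha L)e_v$ vanishes on $S$, and $\|L^re_v\|_2\le(2\eta+4)^r$. The spectral theorem gives
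$$\|(\Phi e_v)|_S\|_2\le(C\alpha)^r.$$

For two members of the class, $\Phi-\Phi'=\Phi(\Phi'^{-1}-\Phi^{-1})\Phi'$. The middle factor has bounded norm and is supported on $E\times E$. Hence
$$\|\Phi_S-\Phi'_S\|_2\le CN(C\alpha)^{2r}.$$

The covariance matrices of the two observation records are block Toeplitz. They obey the same bound on their difference, dominate $I/4$, and have dimension at most $NT$. By (4), the Kullback–Leibler divergence between the two Gaussian laws is therefore at most
$$CN^3T(C\alpha)^{4r}\le TN^{-(2-o(1))r}\to0.$$

By Pinsker's inequality, we may replace the data by data from one fixed member of the class, changing the success probability by $o(1)$. The output is then independent of the graph within the class, and Step 3 completes the proof. ∎
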